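# Policy Optimization Avoids the Transition-Dependent Complexity for Almost Every Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Markov decision processes with adversarial losses, bandit feedback, and an unknown transition kernel. If the kernel is known, the regret can scale as $\sqrt{\Lambda}$, where $\Lambda$ is the smaller of the second-order variation and the path length of the losses. For unknown kernels, Li et al. (2026b) obtained this rate plus a transition-dependent term and showed that the term is necessary in the worst case. That term is typically of order $\sqrt T$, which removes the benefit of a small $\Lambda$. We show that it is needed only on a null set. For every oblivious loss sequence and almost every kernel, one policy optimization algorithm has regret $\tilde O(\sqrt{1+\Lambda})$, with an instance-dependent constant. The result follows from a bound that holds for every positive kernel and replaces the transition-dependent complexity by a noise-to-signal ratio. This ratio can be small even when all policies have the same cumulative loss. We also show that the linear dependence on the ratio is necessary and that the analogous statement for dynamic regret is false.

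## 1 Introduction

We study online learning in finite-horizon tabular Markov decision processes (MDPs) with unknown transitions. In each of $T$ episodes, the learner executes a policy and sees the losses along its trajectory. It competes with the best fixed policy. For adversarial losses the optimal regret is of order $\sqrt T$ (Jin et al., 2020; Luo et al., 2021), and the optimal dependence on the size of the MDP was recently determined by Li and Tsuchiya (2026).

Data-dependent bounds improve on $\sqrt T$ when the losses are regular. Let $\Lambda=\min\{Q_\infty,V_1\}$, where $Q_\infty$ measures deviation from a fixed loss function and $V_1$ is the path length. Under known transitions, Li et al. (2026a) proved a bound of order $\sqrt\Lambda$. Under unknown transitions, Li et al. (2026b) proved a bound of order $\sqrt\Lambda+\sqrt{Q_{\rm trans}}$, where $Q_{\rm trans}$ accumulates the variance of the next-state value. They also showed that the regret can be $\Omega(\sqrt T)$ when $\Lambda=0$.

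However, $Q_{\rm trans}$ is linear in $T$ as soon as the transitions are random and the next states differ in value by a constant. On such MDPs the data-dependent bound is no better than the worst-case rate, however slowly the losses move. The lower bound, in contrast, uses a kernel under which two actions are tied to within $1/\sqrt T$. For a fixed loss function such kernels are rare. A drifting loss sequence, though, can pass through a tie for every kernel at once. This leads us to ask:

*Is the transition-dependent term needed for a typical kernel, or only for kernels that are tuned to the loss sequence?*

| Reference | Regret | Kernel |
|---|---|---|
| Li and Tsuchiya (2026) | $\sqrt T$ | unknown, arbitrary |
| Li et al. (2026a) | $\sqrt{1+\Lambda}$ | known |
| Li et al. (2026b) | $\sqrt{1+\Lambda+\mathbb E Q_{\rm trans}}$ | unknown, arbitrary |
| **This work (Theorem 4.1)** | $\min\{(1+\kappa)\sqrt{1+\Lambda},\ \sqrt{1+\Lambda+\mathbb E Q_{\rm trans}}\}$ | unknown, positive |
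| **This work (Theorem 4.2)** | $\sqrt{1+\Lambda}$ | unknown, almost every |

*Table 1: Bounds for adversarial losses under bandit feedback. Logarithms and size factors are omitted, as are instance-dependent constants in the last two rows. The ratio $\kappa$ is defined in (1).*

**Contributions of this paper.** We show that the term is not needed for a typical kernel. Fix any loss sequence. For Lebesgue-almost every kernel, our algorithm attains the known-transition rate $\tilde O(\sqrt{1+\Lambda})$. The same holds with high probability after one random perturbation of an arbitrary kernel (Theorem 4.2). To our knowledge, this is the first path-length bound for unknown stochastic transitions with no additive term that grows polynomially in $T$.

The main step is a regret bound in terms of a new quantity $\kappa$, the accumulated transition noise divided by the accumulated *squared* advantage (Theorem 4.1). Advantages may change sign and sum to zero, so no action has to build up a lead. We prove that the dependence on $\kappa$ cannot be sublinear. We also prove that a random kernel still costs $\Omega(T^{1/3})$ in dynamic regret when $V_1\le2$ (Proposition 4.3). Related work and the origins of our tools are discussed in Appendix A.

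## 2 Preliminaries

**Episodic tabular MDPs.** The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and $h(s)$ is the layer of $s$. There are $S\ge H$ nonterminal states and $A\ge2$ actions. The row $P(\cdot|s,a)$ is a distribution on $\mathcal S_{h(s)+1}$. The losses $\ell_1,\dots,\ell_T$ take values in $[0,1]$ and are fixed in advance. In episode $t$ the learner runs a policy $\pi_t$ and observes $(s_{t,h},a_{t,h},\ell_t(s_{t,h},a_{t,h}))_{h<H}$.

Let $V_t^\pi$ and $Q_t^\pi$ be the value functions of $\pi$ under $(P,\ell_t)$, and let $q^\pi$ be its occupancy measure. The regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(V_t^{\pi_t}(s_0)-V_t^\pi(s_0)\big),$$
where the kernel is held fixed in the expectation. It is maximized by the deterministic policy $\mathring\pi$ obtained by backward induction on $\sum_t\ell_t$, with ties broken in a fixed order.

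**Additional notation.** We assume $T\ge\max\{3,S,A\}$ and put $\iota=\log T$. The symbol $\lesssim$ hides absolute constants, and $\mathbb E_t$ conditions on the history before episode $t$. The indicators $\mathbb I_t(s)$ and $\mathbb I_t(s,a)$ record visits in episode $t$. Squares of vectors are entrywise. For a function $v$ on states, define
$$\mathrm{sp}_j(v)=\max_{\mathcal S_j}v-\min_{\mathcal S_j}v,\qquad \|v\|_{>h}=\sum_{j>h}\mathrm{sp}_j(v).$$
The latter is a seminorm and is at most $2H\max_s|v(s)|$.

### 2.1 Regime of environments

Let $p$ be the smallest transition probability between consecutive layers. We call $P$ *positive* if $p>0$, in which case $q^\pi(s)\ge p$ for all $\pi$ and $s$. Almost every kernel is positive. Positivity does not remove the $\sqrt T$ lower bound, which holds with $p\ge1/4$ and $\Lambda=0$ (Appendix F).

A random kernel is *$\phi$-smooth* if its rows are independent and $\sum_{s'}P(s'|s,a)v(s')$ has density at most $\phi$ whenever $\mathrm{sp}_{h(s)+1}(v)=1$.

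A kernel $P^{\rm unif}$ with independent uniform rows is $S$-smooth. Indeed, for a simplex with $n\ge3$ vertices, Brunn's theorem shows that the density $f$ has $f^{1/(n-2)}$ concave on an interval of length one, so $\max f\le n-1$. For $n=2$ the density is $1$. Consequently $(1-\sigma)P_0+\sigma P^{\rm unif}$ is $(S/\sigma)$-smooth for every kernel $P_0$.

### 2.2 Complexity measures

The measures of Li et al. (2026a,b) are
$$Q_\infty=\min_{\ell^\star}\sum_{t,h}\max_{s\in\mathcal S_h,a}(\ell_t-\ell^\star)(s,a)^2,\qquad V_1=\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1,$$
$$Q_{\rm trans}=\sum_{t,s,a}q^{\pi_t}(s,a)\,\mathrm{Var}_{s'\sim P(\cdot|s,a)}\big[V_t^{\pi_t}(s')\big],$$
where $\ell^\star$ ranges over loss functions. For a deterministic policy $\pi$, we define its noise and signal up to episode $t$ by
$$N_t^\pi(h)=\sum_{\tau\le t}\|V_\tau^\pi\|_{>h}^2,\qquad F_t^\pi(s,a)=\sum_{\tau\le t}\big(Q_\tau^\pi(s,a)-V_\tau^\pi(s)\big)^2.$$
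Its *noise-to-signal ratio* is
$$\kappa(\pi)=\max_{t\le T}\ \max_{s}\ \max_{a\ne\pi(s)}\ \frac{N_t^\pi(h(s))}{1+F_t^\pi(s,a)}.\tag{1}$$
For $s\in\mathcal S_{j-1}$ we have
$$\tfrac p2\,\mathrm{sp}_j(v)^2\le\mathrm{Var}_{s'\sim P(\cdot|s,a)}[v(s')]\le\mathrm{sp}_j(v)^2.\tag{2}$$
So, up to factors of $H$ and $p$, the numerator in (1) is the transition variance that $\pi$ incurs from layer $h(s)$ onward. A tie at a state with no noise after it does not affect $\kappa$.

For example, take $H=2$, two actions, and two states in $\mathcal S_1$. Action $a$ reaches the first of these states with probability $\theta_a$. In each episode one of the two states has loss one, all other losses are zero, and the two states swap roles $k$ times. Then $V_1=4k$ and $\kappa\le(\theta_1-\theta_2)^{-2}$, while $Q_{\rm trans}\ge pT/2$. If each state is the costly one half of the time, all policies tie in hindsight. The distance from an i.i.d. sequence is then linear in $T$, so bounds for corrupted stochastic losses also give only $\sqrt T$.

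## 3 Algorithm and technical components

### 3.1 Policy optimization template

**Predictions.** Let $n_t$ denote visit counts before episode $t$, and set
$$\hat P_t(s'|s,a)=\frac{n_t(s,a,s')+60\iota}{n_t(s,a)+60\iota\,|\mathcal S_{h(s)+1}|}.$$
Let $\hat p_t$ be the smallest entry of $\hat P_1,\dots,\hat P_t$. The loss prediction starts at $m_1\equiv1/2$. We set $m_{t+1}=(m_t+\ell_t)/2$ at the pairs visited in episode $t$ and leave the other entries unchanged. Define
$$e_t=\sum_{h}(\ell_t-m_t)(s_{t,h},a_{t,h})^2,\qquad J_t=\sum_{\tau\le t}e_\tau,\qquad \Gamma_t=\frac{2H^2}{\hat p_t}+\sqrt{J_{t-1}}.$$
Let $\hat Q_t$ and $\hat V_t$ be the value functions of $\pi_t$ under $(\hat P_t,m_t)$. Let $\hat q_t(s)\ge\hat p_t$ be the probability that $\pi_t$ visits $s$ under $\hat P_t$.

**Update at one state.** Each state $s\in\mathcal S_h$ runs its own learner, and we omit $s$ from the notation when it is fixed. On $\mathcal X=\{x\in\Delta(\mathcal A):x(a)\ge1/(AT)\text{ for all }a\}$, follow-the-regularized-leader (FTRL) computes
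$$x_t=\arg\min_{x\in\mathcal X}\Big\{\Big\langle x,\ \sum_{\tau<t}(g_\tau+f_\tau)-\tfrac18b_{t-1}\Big\rangle+\beta_t\sum_a\log\frac1{x(a)}\Big\}.\tag{3}$$
The estimator $g_t$, fee $f_t$, credit $b_t$, and inverse learning rate $\beta_t$ are defined below. The policy tilts $x_t$ toward the actions with small predicted loss:
$$\hat\alpha_t(a)=\hat Q_t(s,a)-\langle x_t,\hat Q_t(s,\cdot)\rangle,\qquad \pi_t(a|s)=x_t(a)\Big(1-\frac{\hat\alpha_t(a)}{\Gamma_t}\Big).\tag{4}$$
The predicted gain from tilting is $W_t=\sum_{\tau\le t}\langle x_\tau,\hat\alpha_\tau^2\rangle/\Gamma_\tau$.

**$Q$-function estimator.** We correct the prediction with temporal-difference errors. Set $g_t=\hat\alpha_t+r_t$, where
$$r_t(a)=\frac{\mathbb I_t(s,a)-\pi_t(a|s)\mathbb I_t(s)}{\hat q_t(s)\,\pi_t(a|s)}\,Y_{t,h},\qquad Y_{t,h}=\sum_{j=h}^{H-1}\Big((\ell_t-\hat Q_t)(s_{t,j},a_{t,j})+\hat V_t(s_{t,j+1})\Big).\tag{5}$$

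### 3.2 Fees, credits, and the learning rate

The transition noise in $r_t$ has scale $z_t=\|\hat V_t\|_{>h}^2/\hat p_t^2$. Let $Z_t=1+\sum_{\tau\le t}z_\tau$. The usual tuning $\beta_t\approx\sqrt{Z_t}$ is what produces the term $\sqrt{Q_{\rm trans}}$. We instead offset the noise by charging a fee on all actions but one.

The *credit* of an action records how far its probability has ever fallen:
$$b_t(a)=\max\{b_{t-1}(a),\ \beta_t/x_t(a)\},\qquad b_0\equiv0.\tag{6}$$
Let $u_t$ minimize $b_{t-1}$, and let $\mu_t=\min_{a\ne u_t}b_{t-1}(a)$ be the second smallest credit. The *fee* is
$$f_t(a)=\frac{128z_t}{\beta_t}\,\mathbf 1[a\ne u_t].\tag{7}$$
In the analysis, the fees cancel the noise in the stability term, but they increase the regret against an action that pays them. Credits decrease that regret. We choose $\beta_t$ so that each action's credit covers its fees. With $K=2^{15}A\iota$, $\beta_0=0$, and $1/0=\infty$, set
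$$\nu_t=\min\Big\{\frac{KZ_t}{\mu_t},\sqrt{KZ_t}\Big\},\qquad \beta_t=\max\Big\{\beta_{t-1},\ 32\Gamma_t,\ \frac{W_{t-1}}K,\ \nu_t\Big\}.\tag{8}$$

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $\hat P_t$, $\hat p_t$, and $\Gamma_t$, and set $\hat V_t(s_H)=0$.
> 2. For $h=H-1,\dots,0$ and each $s\in\mathcal S_h$, compute in order $\hat Q_t(s,\cdot)$, $z_t$, $\beta_t$, $x_t$, $\pi_t(\cdot|s)$, and $\hat V_t(s)$.
> 3. Execute $\pi_t$.
> 4. Compute $g_t,f_t,b_t,W_t$ at each state, and update $m_{t+1}$.

The algorithm runs in polynomial time. It needs no knowledge of $p$, $\kappa$, $\Lambda$, or $\phi$.

## 4 Main results

**Regret upper bounds.** The first theorem concerns a fixed kernel.

**Theorem 4.1.** *Let $P$ be positive and let $\mathsf C=H^6S^4A^5p^{-4}\log^5T$. For every loss sequence and every deterministic policy $\pi$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(\pi)\lesssim\mathsf C\min\Big\{(1+\kappa(\pi))\sqrt{1+\Lambda},\ \sqrt{1+\Lambda+\mathbb EQ_{\rm trans}}\Big\}.$$

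The second entry has the form of the bound of Li et al. (2026b). The first entry stays bounded as the noise accumulates, provided that the signal accumulates with it. The next theorem shows that this is what typically happens. We assume that $\mathcal S_1,\dots,\mathcal S_{H-1}$ each have at least two states. A layer with one state splits the MDP into two problems that can be learned separately.

**Theorem 4.2.**

*(i) Fix a loss sequence, let $P$ be $\phi$-smooth, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $P$,*
$$p^{-1}\le2\phi S^2A/\delta,\qquad \kappa(\mathring\pi)\le4H^2(4\phi S^3A^2)^{2H}(4H^2\iota/\delta)^4,$$
*and therefore*
$$\max_\pi\mathrm{Reg}_T(\pi)\le(\phi SA)^{O(H)}\,\delta^{-8}\log^9(T)\sqrt{1+\Lambda}.$$

*(ii) Fix an infinite loss sequence, and let $\Lambda_T$ be the value of $\Lambda$ on its first $T$ terms. For Lebesgue-almost every $P$ there is a finite $c$, independent of $T$, such that*
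$$\max_\pi\mathrm{Reg}_T(\pi)\le c\log^{13}(T)\sqrt{1+\Lambda_T}\quad\text{for all }T.$$

In particular, losses of bounded total variation have polylogarithmic regret for almost every kernel. They need no hindsight gap and no stochastic model.

**Lower bounds.** The factor $\sqrt\Lambda$ is needed for every kernel. To see this, put independent fair $\{0,1\}$ losses on the actions of the last layer for $n$ episodes, identically at all of its states, and set all other losses to zero. The expected regret is $\Omega(\sqrt n)$, while $Q_\infty\le n$ and $V_1\le SAn$.

The next proposition concerns $\kappa$ and the choice of benchmark. Dynamic regret compares the learner with $\sum_t\min_\pi V_t^\pi(s_0)$.

**Proposition 4.3.** *Let $H=2$, $S=3$, and $A=2$. The following hold for every algorithm, even one that is given the losses in advance.*

*(a) For every integer $k\ge1$ and every $T\ge(64k)^2$, there is an instance with $p\ge1/4$, $V_1\le3$, and $\kappa(\mathring\pi)\le2^{13}k$ on which the regret is at least $k$.*

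*(b) For all large $T$, there is a loss sequence with $V_1\le2$ for which the expected dynamic regret is at least $T^{1/3}/400$ with probability at least $1/72$ over $P^{\rm unif}$.*

Part (a) shows that Theorem 4.1 has the right dependence on $\kappa$ when $\Lambda$ is bounded. In part (b), a learner that also knew the kernel would have zero dynamic regret. So the learner cannot in general match an informed learner, even on a random kernel, and Theorem 4.2 depends on the comparator being fixed.

## 5 Proof overview

Fix $\pi$. Let $B=\sum_sb_T(s,\pi(s))$ be its total credit, and let $\nu=\max_{t,s}\nu_t(s)$. In this section $\preceq$ hides polynomial factors in $S,A,\iota,1/p$, and we ignore expectations.

The fees cancel the transition noise, and the gain from tilting pays for the entry $W_{t-1}/K$ in (8). Lemma D.1 therefore bounds the regret by a term $\preceq\sqrt{1+\Lambda}$ plus
$$4HA\iota\,\nu-pB/32.$$

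It remains to control $\nu$. Lemma D.2 shows that *squared advantages create credit*. For some $M\preceq\sqrt{1+\Lambda}$,
$$\sum_{\tau\le t}\big(Q_\tau^{\pi_\tau}(s,a)-V_\tau^{\pi_\tau}(s)\big)^2\le M\,b_t(s,a).$$
To see why, consider an action whose advantages are large in absolute value. If its probability falls, its credit rises by (6). If its probability stays large, the tilt makes a gain, which raises $\beta_t$ and hence the credit.

By the definition of $\kappa$, the noise is dominated by squared advantages. This gives $Z_t\preceq(1+\kappa)M(\mu_t+B)$, and so
$$\nu\preceq(1+\kappa)M+\sqrt{(1+\kappa)MB}$$
(Lemma D.3). The term $-pB/32$ absorbs the dependence on $B$.

For Theorem 4.2, we expose the kernel from the last layer to the first. The values of $\mathring\pi$ in a layer do not depend on earlier rows, so a small-ball estimate applies at each step.

## 6 Conclusion

For every oblivious loss sequence and almost every kernel, the second-order and path-length rates for known transitions remain attainable when the transitions are unknown. Three limitations remain. Theorem 4.1 gives nothing when $p=0$, and we have not optimized its polynomial factor. The constant in Theorem 4.2(i) is exponential in $H$, and we do not know whether this is necessary (see Remark E.1). Finally, our algorithm has no polylogarithmic guarantee for noisy i.i.d. losses, for which $\Lambda$ is linear in $T$.

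## Appendix A. Additional related work

**Data-dependent bounds.** The closest work is Li et al. (2026b), whose model, complexity measures, and form of loss predictor we use. First-order bounds for MDPs are due to Lee et al. (2020) and Dann et al. (2023). We leave them out of $\Lambda$ because they already absorb $Q_{\rm trans}$. Schlisselberg et al. (2026) study variance-aware policy optimization. A lower bound on all state occupancies, which positivity implies, was assumed by Neu et al. (2010).

**Gaps and random instances.** Seldin and Slivkins (2014) and Mourtada and Gaïffas (2019) obtain fast rates for adversarial losses when one action keeps a linear cumulative lead. Lai (1987) showed that smooth priors give polylogarithmic Bayes regret in stochastic bandits. Our perturbation model follows Spielman and Teng (2004). Smoothed online learning (Rakhlin et al., 2011) uses fresh randomness in every round, whereas we perturb the kernel once and never perturb the losses.

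**Techniques.** Negative regret terms proportional to the largest inverse probability come from Agarwal et al. (2017) and Lee et al. (2020). Foster et al. (2020) obtain such terms by adding a bias. The fee combines the correction term of Wei and Luo (2018) with the idea of favoring one action (Even-Dar et al., 2008; Lattimore, 2015). Hsieh et al. (2020) give the prediction step a larger size than the update step, as (4) does. The estimator (5) is doubly robust in the sense of Jiang and Li (2016). Qian and Wei (2026) pay for exploration with negative static regret. What is new here is the link between credits and squared advantages, and its use to remove the transition noise.

## Appendix B. High probability event

Let $d_t(s,a)=\|\hat P_t(\cdot|s,a)-P(\cdot|s,a)\|_1$ and $\omega_t=\sum_{s,a}q^{\pi_t}(s,a)d_t(s,a)^2\le4H$.

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $1-3T^{-11}$ on which $\hat p_T\ge p/2$ and $\sum_t\omega_t\lesssim S^2A\iota^2$.*

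*Proof.* Put $L=15\iota$. Consider a transition of probability $\theta$ into a layer of size $S'$. Let $n'$ be the number of times it occurs in the first $n$ visits to its state-action pair. By Bernstein's inequality and a union bound over at most $T^4$ cases, with probability at least $1-2T^{-11}$ we always have
$$|n'-n\theta|\le\sqrt{2n\theta L}+L\le n\theta/2+2L.$$
Then
$$\frac{n'+4L}{n+4LS'}\ge\frac12\cdot\frac{n\theta+4L}{n+4LS'}\ge\frac12\min\{\theta,1/S'\}\ge\frac p2.$$
Summing the deviations over a row gives $d_t\le(\sqrt{2nS'L}+9LS')/(n+4LS')$. Hence $d_t^2\lesssim S\iota/(n+1)$, where $n=n_t(s,a)$. The variables $X_t=\sum_hd_t(s_{t,h},a_{t,h})^2\in[0,4H]$ therefore sum to $O(S^2A\iota^2)$.

Finally, $\mathbb E_tX_t=\omega_t$, and $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\big(\sum_{\tau\le t}(\omega_\tau/2-X_\tau)/(4H)\big)$ is a supermartingale. By Markov's inequality, $\sum_t\omega_t\le2\sum_tX_t+8HL$ except with probability $e^{-L}$. ∎

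## Appendix C. Auxiliary lemmas

### C.1 Technical lemmas

**Lemma C.1** (Kakade and Langford, 2002). *Let $q^\pi(s'|s)$ be the probability that $\pi$ visits $s'$ when started at $s$. For any policies $\pi$ and $\pi'$,*
$$V_t^{\pi'}(s)-V_t^\pi(s)=\sum_{s'}q^\pi(s'|s)\big\langle\pi'(\cdot|s')-\pi(\cdot|s'),Q_t^{\pi'}(s',\cdot)\big\rangle.$$

**Lemma C.2** (standard FTRL bound). *Let $\psi(x)=\sum_a\log(1/x(a))$ and $0<\beta_1\le\dots\le\beta_T$. Let $x_t$ minimize $O_t(x)=\langle x,\sum_{\tau<t}G_\tau\rangle+\beta_t\psi(x)$ over $\mathcal X$. If $x_t(a)G_t(a)\ge-\beta_t/2$ for all $t,a$, then for every $y\in\mathcal X$,*
$$\sum_t\langle x_t-y,G_t\rangle\le2A\iota\beta_T+\sum_t\frac1{\beta_t}\sum_ax_t(a)^2G_t(a)^2.$$

*Proof.* Put $\beta_{T+1}=\beta_T$, and let $D_\psi$ be the Bregman divergence of $\psi$. Since $\psi\ge0$ and $x_t$ is optimal,
$$O_{t+1}(x_{t+1})\ge O_t(x_t)+\beta_tD_\psi(x_{t+1},x_t)+\langle x_{t+1},G_t\rangle.$$
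Sum over $t$, and use $O_1\ge0$, $O_{T+1}(x_{T+1})\le O_{T+1}(y)$, and $\psi(y)\le2A\iota$. What remains in round $t$ is $\langle x_t-x_{t+1},G_t\rangle-\beta_tD_\psi(x_{t+1},x_t)$. With $v=x_t(a)G_t(a)/\beta_t$, coordinate $a$ contributes at most $\beta_t(v-\log(1+v))\le\beta_tv^2$. ∎

The following bounds hold on every history and follow directly from the definitions:
$$\tfrac12x_t\le\pi_t(\cdot|s)\le\tfrac32x_t,\qquad |Y_{t,h}|\le\sqrt{He_t}+\|\hat V_t\|_{>h}\le H^2,\qquad z_t\le\Gamma_t^2/16,\tag{9}$$
$$\hat p_t\ge\tfrac1{2T},\quad \Gamma_T\le5T^3,\quad W_t-W_{t-1}\le1,\quad Z_T\le T^8,\quad 64\le\beta_t\le182\,T^5.\tag{10}$$
For the bound on $Y_{t,h}$, note that its $j$th summand equals $(\ell_t-m_t)(s_{t,j},a_{t,j})$ plus the deviation of $\hat V_t(s_{t,j+1})$ from an average of $\hat V_t$ over $\mathcal S_{j+1}$. Also $\|\hat V_t\|_{>h}\le H(H-1)/2$.

**Lemma C.3.** *At each state, $\sum_t\langle x_t,b_t-b_{t-1}\rangle\le8A\iota\beta_T$, and $\sum_tf_t(a)\le b_T(a)/32$ for every $a$.*

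*Proof.* If $b_t(a)>b_{t-1}(a)$, then $x_t(a)=\beta_t/b_t(a)$. So action $a$ contributes at most $\beta_T\big(1+\log(b_T(a)/b_1(a))\big)$ to the first sum. Since $b_1(a)=A\beta_1$ and $b_T(a)\le AT\beta_T$, the ratio is at most $T^7$ by (10). This proves the first claim.

If $a\ne u_t$, then $b_t(a)\ge\max\{\mu_t,\beta_t\}$. Together with $\beta_t\ge\nu_t$, this gives $\beta_tb_t(a)\ge KZ_t$. Hence
$$\sum_tf_t(a)\le\frac{128\,b_T(a)}K\sum_t\frac{z_t}{Z_t}\le\frac{128\,b_T(a)}K\log Z_T\le\frac{b_T(a)}{32}.\qquad∎$$

### C.2 Data-dependent lemmas

**Lemma C.4.** *We have $J_T\le SA+4\Lambda$ and $\sum_te_t/\Gamma_t\le2\sqrt{J_T}\le2\Gamma_T$.*

*Proof.* Fix a state-action pair. Let $y_i$ and $m^i$ be its loss and prediction at its $i$th visit. The identity $y_{i+1}-m^{i+1}=(y_{i+1}-y_i)+(y_i-m^i)/2$ gives $\sum_i|y_i-m^i|\le1+2\sum_i|y_{i+1}-y_i|$. Summing over pairs yields $J_T\le SA+2V_1$.

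For $c\in[0,1]$, convexity gives $(m^{i+1}-c)^2\le\frac12(m^i-c)^2+\frac12(y_i-c)^2$. Hence $\sum_i(m^i-c)^2\le\frac12+\sum_i(y_i-c)^2$, and so $\sum_i(y_i-m^i)^2\le1+4\sum_i(y_i-c)^2$. Taking $c=\ell^\star(s,a)$ yields $J_T\le SA+4Q_\infty$.

The last claim follows from $\Gamma_t\ge\sqrt{J_t}$. ∎

Define
$$\varepsilon_t=Q_t^{\pi_t}-\hat Q_t,\qquad \xi_t=\frac{4H}p\big(\mathbb E_te_t+H^2\omega_t\big),\qquad \Xi=\sum_t\frac{\xi_t}{\Gamma_t},\qquad D=\frac H{\hat p_T^2}\sum_t\omega_t.$$

**Lemma C.5.** *For $s\in\mathcal S_h$, we have $\mathbb E_t[Y_{t,h}\mid\mathbb I_t(s,a)=1]=\varepsilon_t(s,a)$, and*
$$\langle x_t,\varepsilon_t(s,\cdot)^2\rangle\le\xi_t,\qquad \big(V_t^{\pi_t}(s)-\hat V_t(s)\big)^2\le\xi_t,\qquad \sum_t\Big(1-\frac{q^{\pi_t}(s)}{\hat q_t(s)}\Big)^2\le D.$$

*Proof.* The identity follows by telescoping, because $\hat V_t$ is the $\pi_t$-average of $\hat Q_t$. Given $(s_{t,j},a_{t,j})$, the $j$th summand of $Y_{t,h}$ has mean of absolute value at most $|\ell_t-m_t|+Hd_t$ at that pair. The Jensen and Cauchy–Schwarz inequalities then give
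$$q^{\pi_t}(s)\,\langle\pi_t(\cdot|s),\varepsilon_t(s,\cdot)^2\rangle\le2H(\mathbb E_te_t+H^2\omega_t).$$
Since $q^{\pi_t}(s)\ge p$, the inner product is at most $\xi_t/2$. The first inequality follows from (9), and the second from Jensen's inequality.

For the third, replace $P$ by $\hat P_t$ one layer at a time. This gives $|q^{\pi_t}(s)-\hat q_t(s)|\le\sum_{s',a'}q^{\pi_t}(s',a')d_t(s',a')\le\sqrt{H\omega_t}$. ∎

## Appendix D. Regret analysis (Theorem 4.1)

Fix a deterministic policy $\pi$ and write $\kappa=\kappa(\pi)$. Recall that $B=\sum_sb_T(s,\pi(s))$ and $\nu=\max_{t,s}\nu_t(s)$.

### D.1 Common regret analysis

**Lemma D.1.** *Let $\Psi=129A\iota\Gamma_T+4H\Gamma_T/\hat p_T^2+(1+D)\Xi$. Then*
$$\mathrm{Reg}_T(\pi)\le\mathbb E\big[H\Psi+4HA\iota\,\nu-pB/32\big].$$

*Proof.* Fix $s\in\mathcal S_h$. Abbreviate $Q_t=Q_t^{\pi_t}(s,\cdot)$, $\varepsilon_t=\varepsilon_t(s,\cdot)$, and $\pi_t=\pi_t(\cdot|s)$. Let $y=(1-1/T)\pi(\cdot|s)+\mathbf 1/(AT)\in\mathcal X$. Then
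$$\sum_t\langle\pi_t-\pi(\cdot|s),Q_t\rangle\le H+\underbrace{\sum_t\langle\pi_t-x_t,Q_t\rangle}_{\textbf{tilt}}+\underbrace{\sum_t\langle x_t-y,Q_t-g_t\rangle}_{\textbf{bias}}+\underbrace{\sum_t\langle x_t-y,g_t\rangle}_{\textbf{reg}}.$$

*The tilt term.* By (4) and $\langle x_t,\hat\alpha_t\rangle=0$, its $t$th summand equals $-\sum_ax_t(a)\hat\alpha_t(a)\big(\hat\alpha_t(a)+\varepsilon_t(a)\big)/\Gamma_t$. The AM–GM inequality and Lemma C.5 give
$$\textbf{tilt}\le-W_T/2+\Xi/2.$$

*The bias term.* By Lemma C.5, $Q_t-\mathbb E_tg_t$ equals $\big(1-q^{\pi_t}(s)/\hat q_t(s)\big)\varepsilon_t$ plus a multiple of $\mathbf 1$. Moreover,
$$\sum_a\frac{(x_t(a)-y(a))^2}{x_t(a)}\le\sum_a\frac{y(a)}{x_t(a)}\le\frac{\langle y,b_T\rangle}{\beta_t}\le\frac{\langle y,b_T\rangle}{32\Gamma_t}.$$
Apply the Cauchy–Schwarz inequality over $a$ and then over $t$:
$$\mathbb E\,\textbf{bias}\le\mathbb E\sqrt{D\,\Xi\,\langle y,b_T\rangle/32}\le\mathbb E\big[\langle y,b_T\rangle/32+D\Xi/4\big].$$

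*The FTRL term.* Apply Lemma C.2 to $G_t=\hat\alpha_t+r_t+f_t-\frac18(b_t-b_{t-1})$. Entrywise, $x_t|\hat\alpha_t|\le\Gamma_t$, $x_t|r_t|\le\Gamma_t$, and $x_t(b_t-b_{t-1})\le\beta_t$, so the hypothesis holds. We bound $G_t^2$ by four times the sum of the squares of its four parts.

By (8) and (9), $f_t\le\beta_t/128$. The parts other than $r_t$ therefore contribute at most
$$\tfrac18(W_t-W_{t-1})+\tfrac1{32}\langle x_t,f_t\rangle+\tfrac1{16}\langle x_t,b_t-b_{t-1}\rangle$$
to the stability term.

For $r_t$, let $\chi_t=\sum_a(\mathbb I_t(s,a)-\pi_t(a)\mathbb I_t(s))^2\le2$. By (9),
$$\frac4{\beta_t}\sum_ax_t(a)^2r_t(a)^2\le\frac{16\chi_tY_{t,h}^2}{\beta_t\hat p_t^2}\le\frac{2He_t}{\Gamma_t\hat p_T^2}+\frac{32z_t\chi_t}{\beta_t}.$$
We have $\mathbb E_t\chi_t\le1-\|\pi_t\|_2^2\le2(1-\pi_t(u_t))\le3(1-x_t(u_t))$. So the last term has conditional mean at most $\frac34\langle x_t,f_t\rangle$.

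Now move the fees and credits to the right-hand side of Lemma C.2. The term $-\sum_t\langle x_t,f_t\rangle$ cancels both multiples of $\langle x_t,f_t\rangle$ above. Lemmas C.3 and C.4 then give
$$\mathbb E\,\textbf{reg}\le\mathbb E\Big[4A\iota\beta_T+\frac{W_T}8+\frac{4H\Gamma_T}{\hat p_T^2}-\Big(\frac18-\frac1{32}\Big)\langle y,b_T\rangle\Big].$$

*Combining the terms.* By (8), $\beta_T\le32\Gamma_T+W_T/K+\nu$. The total coefficient of $W_T$ is $4A\iota/K+1/8-1/2<0$. The total coefficient of $\langle y,b_T\rangle$ is $-1/16$, and $\langle y,b_T\rangle\ge b_T(\pi(s))/2$. Hence
$$\mathbb E\sum_t\langle\pi_t-\pi(\cdot|s),Q_t\rangle\le\mathbb E\big[\Psi+4A\iota\nu-b_T(s,\pi(s))/32\big].$$
Multiply by $q^\pi(s)\ge p$, sum over $s$, and use Lemma C.1 and $\sum_sq^\pi(s)=H$. ∎

### D.2 Controlling the learning rate

Let $\alpha_t(s,a)=Q_t^{\pi_t}(s,a)-V_t^{\pi_t}(s)$ and $M=24K\iota\Gamma_T+\Xi$.

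**Lemma D.2.** *For all $t,s,a$, we have $\sum_{\tau\le t}\alpha_\tau(s,a)^2\le M\,b_t(s,a)$.*

*Proof.* The vector $Q_\tau^{\pi_\tau}(s,\cdot)$ differs from $\hat\alpha_\tau+\varepsilon_\tau(s,\cdot)$ by a constant. Its variance under $\pi_\tau(\cdot|s)$ is therefore at most $3(\langle x_\tau,\hat\alpha_\tau^2\rangle+\xi_\tau)$, by (9) and Lemma C.5. This variance is at least $\pi_\tau(a|s)\alpha_\tau(s,a)^2$. Also $1/\pi_\tau(a|s)\le2b_t(a)/\beta_\tau$ for $\tau\le t$. Hence
$$\sum_{\tau\le t}\alpha_\tau(s,a)^2\le6b_t(a)\Big(\Gamma_T\sum_\tau\frac{W_\tau-W_{\tau-1}}{\beta_\tau}+\frac\Xi{32}\Big).$$
By (8) and (10), $\beta_\tau\ge\max\{64,W_{\tau-1}/K\}\ge(1+W_\tau)/(2K)$. So the inner sum is at most $2K\log(1+T)\le4K\iota$. ∎

**Lemma D.3.** *On $\mathcal E$,*
$$\nu\lesssim\frac{K\kappa M}{p^2}+\frac{\sqrt{K(1+\kappa)H^3MB}}p\qquad\text{and}\qquad \nu\lesssim\frac{H\sqrt K}{p^{3/2}}\big(M+\sqrt{Q_{\rm trans}}\big).$$

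*Proof.* Let $\zeta_\tau=\max_s|V_\tau^{\pi_\tau}(s)-V_\tau^\pi(s)|$. Lemma C.1 and the Cauchy–Schwarz inequality give $\zeta_\tau^2\le H\sum_s\alpha_\tau(s,\pi(s))^2$. By Lemma D.2 and $B\ge\Gamma_T$,
$$\sum_\tau\zeta_\tau^2\le HMB,\qquad \sum_\tau\xi_\tau\le\Gamma_T\Xi\le MB.\tag{11}$$

Fix $t$ and $s\in\mathcal S_h$. By Lemma C.5, $\|\hat V_\tau\|_{>h}\le\|V_\tau^\pi\|_{>h}+2H\zeta_\tau+2H\sqrt{\xi_\tau}$. With (11), this gives
$$\sum_{\tau\le t}\|\hat V_\tau\|_{>h}^2\le3N_t^\pi(h)+24H^3MB.\tag{12}$$

At least two actions have $b_{t-1}(s,a)\le\mu_t$. Choose one of them with $a\ne\pi(s)$. Its advantage under $\pi$ in episode $\tau$ differs from $\alpha_\tau(s,a)$ by at most $2\zeta_\tau$. Bound the summand of episode $t$ by $H^2$, and apply Lemma D.2 at time $t-1$:
$$1+F_t^\pi(s,a)\le1+H^2+2M\mu_t+8HMB\le2M\mu_t+9HMB.\tag{13}$$

By (1), $N_t^\pi(h)\le\kappa(1+F_t^\pi(s,a))$. Thus (12) and (13) yield $KZ_t\le c_1\mu_t+c_2$, where
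$$c_1=6K\kappa M/\hat p_T^2,\qquad c_2=27K(1+\kappa)H^3MB/\hat p_T^2.$$
If $c_1\mu_t\ge c_2$, then $KZ_t/\mu_t\le2c_1$. Otherwise $\sqrt{KZ_t}\le\sqrt{2c_2}$. In both cases $\nu_t\le2c_1+\sqrt{2c_2}$. Since $\hat p_T\ge p/2$ on $\mathcal E$, the first bound follows.

For the second bound, (2) gives $\sum_t\|V_t^{\pi_t}\|_{>0}^2\le2HQ_{\rm trans}/p$. By Lemma C.5,
$$Z_T\le1+\hat p_T^{-2}\big(4HQ_{\rm trans}/p+8H^2\Gamma_T\Xi\big).$$
Now use $\nu_t\le\sqrt{KZ_T}$ and $\Gamma_T\Xi\le M^2$. ∎

### D.3 Proof of Theorem 4.1

By (10), on every history $D\lesssim T^5$ and $\Xi\lesssim T^3/p$. The integrand in Lemma D.1 is therefore at most $O(T^9/p)$, and the complement of $\mathcal E$ contributes $O(1/p)$.

Put $\mathsf m=HS^2A\iota^2p^{-1}\sqrt{1+\Lambda}$. Since $\Gamma_t$ is known before episode $t$ and $\Gamma_t\ge2H^2$, Lemmas B.1 and C.4 give
$$\mathbb E\,\Xi\le\frac{4H}p\,\mathbb E\Big[2\sqrt{J_T}+\frac12\sum_t\omega_t\Big]\lesssim\mathsf m.$$
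On $\mathcal E$ we have $\Gamma_T\lesssim\mathsf m/\iota^2$ and $D\lesssim HS^2A\iota^2/p^2$. Hence
$$\mathbb E[M\mathbf 1_{\mathcal E}]\lesssim A\,\mathsf m,\qquad \mathbb E[H\Psi\mathbf 1_{\mathcal E}]\lesssim H^2S^2A\iota^2p^{-2}\,\mathsf m\le\mathsf C\sqrt{1+\Lambda}.$$

Use the first bound of Lemma D.3 and the inequality $c\sqrt B-pB/32\le8c^2/p$. On $\mathcal E$ they give
$$4HA\iota\,\nu-pB/32\lesssim H^5A^3\iota^3p^{-3}(1+\kappa)M.$$
Taking expectations proves the first entry of the minimum. For the second entry, drop $-pB/32$ and use the second bound of Lemma D.3 with Jensen's inequality. ∎

## Appendix E. Random kernels (Theorem 4.2)

Let $\pi$ be either $\mathring\pi$ or a fixed deterministic policy. Let $\mathcal H_j$ be the σ-field generated by the rows of $P$ in layers $j,\dots,H-1$. In both cases, the restriction of $V_\tau^\pi$ to $\mathcal S_j$ is $\mathcal H_j$-measurable. Define
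$$R_j(t)^2=\sum_{\tau\le t}\mathrm{sp}_j(V_\tau^\pi)^2,\qquad U_h(t)^2=\min\sum_{\tau\le t}\big(Q_\tau^\pi(s,a)-Q_\tau^\pi(s',a')\big)^2,$$
where the minimum is over distinct pairs $(s,a)$ and $(s',a')$ of layer $h$.

For $s\in\mathcal S_h$ and $a\ne\pi(s)$ we have $F_t^\pi(s,a)\ge U_h(t)^2$. For $1\le h\le H-1$ we have $R_h(t)\ge U_h(t)$, because $\mathcal S_h$ has at least two states.

**One layer.** Let $t$ be $\mathcal H_{h+1}$-measurable, with $R=R_{h+1}(t)>0$. Fix two distinct pairs of layer $h$. Condition on $\mathcal H_{h+1}$ and on the row of $(s',a')$. The differences in the definition of $U_h$ then have the form $c_\tau+\langle P(\cdot|s,a),v_\tau\rangle$, where $c_\tau$ and $v_\tau=V_\tau^\pi|_{\mathcal S_{h+1}}$ are fixed.

There are states $i,i'\in\mathcal S_{h+1}$ for which the vector $(v_\tau(i)-v_\tau(i'))_{\tau\le t}$ has Euclidean norm at least $R/S$. Let $w$ be this vector scaled to unit length. Then $v=\sum_\tau w_\tau v_\tau$ has span at least $R/S$, and
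$$\Big(\sum_{\tau\le t}\big(c_\tau+\langle P(\cdot|s,a),v_\tau\rangle\big)^2\Big)^{1/2}\ge\Big|\sum_{\tau\le t} w_\tau c_\tau+\langle P(\cdot|s,a),v\rangle\Big|.$$
By smoothness, the right side is at most $\epsilon R$ with probability at most $2\epsilon S\phi$. Put $\Phi=\phi S^3A^2$. A union bound over pairs gives $\Pr(U_h(t)\le\epsilon R\mid\mathcal H_{h+1})\le\Phi\epsilon$. In particular $U_h(t)>0$ almost surely, and
$$\mathbb E\Big[\sqrt{R_{h+1}(t)/U_h(t)}\ \Big|\ \mathcal H_{h+1}\Big]\le\int_0^\infty\min\{1,\Phi/x^2\}\,dx=2\sqrt\Phi.\tag{14}$$

**Several layers.** For $0\le h<j\le H-1$ and an integer $k\ge0$, let $t_{j,k}$ be the first $t$ with $R_j(t)\ge2^k$. This time is $\mathcal H_j$-measurable. Let $\rho_{h,j,k}=R_j(t_{j,k})/U_h(t_{j,k})$, and set it to zero if there is no such time.

Since $U_i\le R_i$, we have $\rho_{h,j,k}\le\prod_{i=h}^{j-1}R_{i+1}(t_{j,k})/U_i(t_{j,k})$. Applying (14) for $i=h,\dots,j-1$ in turn gives
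$$\mathbb E\sqrt{\rho_{h,j,k}}\le(4\Phi)^{H/2}.\tag{15}$$

Suppose that $\rho_{h,j,k}\le\rho$ whenever $t_{j,k}\le T$, for some $\rho\ge1$. If $2^k\le R_j(t)<2^{k+1}$, then
$$R_j(t)\le2R_j(t_{j,k})\le2\rho\,U_h(t_{j,k})\le2\rho\,U_h(t).$$
If there is no such $k$, then $R_j(t)<1$. Since $N_t^\pi(h)\le H\sum_{j>h}R_j(t)^2$, we conclude that
$$\kappa(\pi)\le4H^2\rho^2.\tag{16}$$

**Proof of (i).** As $R_j(T)\le T^{3/2}$, at most $2H^2\iota$ triples $(h,j,k)$ matter. By (15) and Markov's inequality, $\rho=(4\Phi)^H(4H^2\iota/\delta)^2$ bounds all their ratios with probability at least $1-\delta/2$. Smoothness applied to indicator functions gives $\Pr(p<x)\le\phi S^2Ax$. Now use (16) with $\pi=\mathring\pi$ and apply Theorem 4.1. ∎

**Proof of (ii).** Take $P=P^{\rm unif}$ and fix a deterministic $\pi$. By (15), the probabilities $\Pr(\rho_{h,j,k}>(k+1)^4)$ are summable in $k$, and each ratio is almost surely finite. By the Borel–Cantelli lemma, $\sup_k\rho_{h,j,k}/(k+1)^4<\infty$ almost surely. This holds simultaneously for the finitely many choices of $h$, $j$, and $\pi$. Then (16) gives $\max_\pi\kappa(\pi)\le c'\log^8T$ for all $T$, with $c'$ independent of $T$. Since $p>0$ almost surely, Theorem 4.1 completes the proof. ∎

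**Remark E.1.** The power $2H$ comes from the possibility that spans shrink from each layer to the preceding one. Suppose that $R_j(t)^2\le\lambda(1+R_{h+1}(t)^2)$ for all $j>h$ and all $t$. Then only the case $j=h+1$ of the argument is needed, and the bound on $\kappa$ is polynomial in $\lambda,\phi,S,A,\iota$, and $1/\delta$.

## Appendix F. Lower bounds (Proposition 4.3)

Use the MDP of the example in Section 2.2. Give the first state of $\mathcal S_1$ loss one and the second loss zero. Action $a$ at $s_0$ then has expected total loss $\ell_t(s_0,a)+\theta_a$. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

**Proof of (a).** Let $n=(64k)^2$, $\epsilon=1/(8\sqrt n)$, $\theta_1=1/2$, and $\theta_2=1/2\pm\epsilon$. All losses are zero after episode $n$. Over the first $n$ episodes, the two laws of the history have divergence at most $17n\epsilon^2$, so their total variation distance is at most $1/2$. Under one of the two kernels, the learner therefore plays the action with the larger $\theta_a$ at least $n/4$ times in expectation.

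With no losses at $s_0$, the regret under that kernel is at least $\epsilon n/4=2k$. For $T=n$ this is the usual $\sqrt T$ bound with $\Lambda=0$.

Now set $\ell_t(s_0,2)=1$ for $t\le k$ and apply the same argument. The added loss cannot help the learner and costs the comparator at most $k$, so the regret is at least $k$. We have $V_1\le3$. For every deterministic $\pi$ and $a\ne\pi(s_0)$,
$$N_t^\pi(0)=\min\{t,n\},\qquad N_t^\pi(1)=0,\qquad F_t^\pi(s_0,a)\ge\min\{t,k\}/2.$$
Hence $\kappa(\pi)\le2n/k=2^{13}k$. ∎

**Proof of (b).** Let $\ell_t(s_0,1)=t/T$, $\ell_t(s_0,2)=1-t/T$, and $\epsilon=T^{-1/3}$. Fix $\theta\in[1/3,1/2]^2$ and put $\theta'=\theta+(0,3\epsilon)$. Under $\theta$, action 2 costs $\gamma_t=1-2t/T+\theta_2-\theta_1$ more than action 1.

Let $I=\{t:-2\epsilon\le\gamma_t\le-\epsilon\}$, so that $|I|\ge\epsilon T/4$ for large $T$. Let $n$ count the plays of action 2 at $s_0$ up to the end of $I$. Under $\theta'$, each such play adds at least $\epsilon$ to the dynamic regret. So if $\mathbb E_{\theta'}n\ge1/(400\epsilon^2)$, the dynamic regret under $\theta'$ is at least $T^{1/3}/400$.

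Otherwise, Markov's inequality gives $\Pr_{\theta'}(n>|I|/2)\le0.02$. The laws of the history up to the end of $I$ have divergence at most $41\epsilon^2\,\mathbb E_{\theta'}n\le41/400$, and hence total variation distance at most $0.23$. Thus $\Pr_\theta(n\le|I|/2)\ge3/4$. The dynamic regret under $\theta$ is then at least $\frac38\epsilon|I|\ge\frac3{32}T^{1/3}$.

The set of kernels with dynamic regret at least $T^{1/3}/400$, together with one translate of it, therefore covers a square of area $1/36$. Its measure is at least $1/72$. ∎
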